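# Optimal Rates for Robust RLHF: Joint Shift Is Easier Than Context Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust alignment methods CoRAL and JoRAL come with regret bounds of order $M\sqrt{d/n}$ against log-linear policies. Here $M$ is exponential in the inverse of an assumed lower bound on a dual variable. We improve these bounds in two ways.

For the objectives that those proofs analyze, we obtain regret $\tilde O(Md/n)$ at fixed regularization and coverage. The dependence $M/n$ is optimal up to logarithms, and learners confined to log-linear policies cannot attain it.

We also show that JoRAL's dual accounts only for context shift, and we derive an exact dual for joint shifts of the contexts and the Bradley–Terry reward. For this problem, with KL radius $\delta\le1$ and penalty $\beta$, we prove regret
$$\tilde O\Big(\frac d{\delta n}+\min\Big\{\frac1{\sqrt{\delta n}},\frac1{\beta\delta n}\Big\}\Big)$$
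against all policies, with no dual lower bound and no coverage assumption. A lower bound matches every term for small $\delta$ and $\beta\lesssim1/\log(1/\delta)$. If the adversary may shift only the contexts, the same win-rate criterion has minimax regret $\Omega(1/\log^2 n)$.

## 1 Introduction

Reinforcement learning from human feedback (RLHF) fits a reward model to pairwise comparisons. It then tunes a language model against that reward, under a KL penalty toward a reference policy. Prompts and preferences may both change after the data are collected. Distributionally robust (DR) alignment therefore optimizes the worst case over a KL ball around the data distribution.

Anonymous (2026) proposed CoRAL for context shift and JoRAL for joint context–preference shift. Their Theorems 1 and 2 bound the regret against $d$-dimensional log-linear policies. Up to polynomial factors and a coverage factor, both bounds have order
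$$M\sqrt{d/n},\qquad M=e^{R/\underline\alpha}.$$
Here $R$ is the range of the utility, and $\underline\alpha$ is a lower bound on the optimal dual variable. These results leave three questions.

First, KL regularization gives $1/n$ rates in non-robust RLHF. Does it still do so when the worst-case distribution must be learned?

Second, $\underline\alpha$ is unknown and can be arbitrarily small. Is the factor $M$ necessary?

Third, the dual used by JoRAL evaluates only the nominal preference model (Remark 1). What is the rate when preferences also shift?

**Our contributions.** Our algorithms optimize the policy separately at each prompt. Beyond the reward, they learn only two dual variables.

- *Context shift.* For both objectives analyzed by Anonymous (2026), Theorem 1 reduces the sample size for regret $\varepsilon$ from order $M^2/\varepsilon^2$ to order $M/\varepsilon$. Theorem 3 shows that this is optimal up to logarithms, and that leaving the log-linear class is necessary.
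- *Joint shift.* Theorem 2 removes $M$, the coverage factor, and the restriction on the comparator. The dimension enters only at rate $1/n$, even as $\beta\to0$. Theorem 4 gives the matching lower bound.

The second result has a structural explanation. An adversary who can change preferences has little to gain from rare prompts. At the optimal policy, it multiplies the probability of each prompt by a factor bounded independently of the radius.

### 1.1 Related works

**Robust RLHF.** The closest work is Anonymous (2026), whose data model and nominal KL penalty we adopt. Xu et al. (2025a) study robust DPO, and Mandal et al. (2025) study total-variation balls. Sahu & Wells (2025) obtain $\tilde O(d/n)$ squared parameter error for robust regression and DPO losses under coverage. Their guarantee concerns those losses and does not bound robust policy regret. Ahmed et al. (2026) study Nash alignment with uncertain preference kernels.

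**KL-regularized RLHF.** Zhao et al. (2024; 2025) and Ji et al. (2026) establish fast rates without distribution shift. Their rates depend on coverage, and under weak regularization the model size multiplies the $n^{-1/2}$ term. Huang et al. (2024) use the density ratio $\pi/\pi_0$ to induce pessimism. The same ratio appears here in the adversary's best response.

**DR offline learning.** Si et al. (2023) and Kallus et al. (2022) prove $n^{-1/2}$ regret bounds for KL-robust policy learning. Mandal (2026) obtains faster rates for binary treatments under a margin condition, using the Lagrangian dual and sample splitting. Li (2026) shows that *evaluating* a KL-robust mean can require exponentially many samples. Theorem 3(a,b) uses the same rare-event mechanism.

Several of our tools are standard: KL duality (Hu & Hong, 2013), Bernstein conditions (Bartlett & Mendelson, 2006), and debiased scores (Chernozhukov et al., 2018; for preferences, Xu et al., 2025b). The benefit of leaving a nonconvex class goes back to Lee et al. (1998).

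## 2 Distributionally robust alignment

Let $\mathcal S$ be a measurable set of contexts and $\mathcal A$ a finite set of responses. The reference policy $\pi_0$ is known and has full support. We observe $n$ i.i.d. tuples $(s,a,a',\xi)$ with law $P$. Here $s\sim P_S$, the responses are drawn independently from $\pi_0(\cdot|s)$, and $\xi\in\{\pm1\}$ equals $1$ when $a$ is preferred. The Bradley–Terry (BT) model with reward $r$ is
$$P_r(\xi\mid s,a,a')=\frac{e^{\xi b}}{2\cosh b},\qquad b=\frac{r(s,a)-r(s,a')}2 .$$

**Assumption 1.** We have $r(s,a)=\phi^{*\top}\psi(s,a)$, where $\psi$ is known, $\|\psi(s,a)\|\le U$, $\phi^*\in\mathbb R^d$ and $\|\phi^*\|\le B$.

Thus $|b|\le b_0:=BU$. For a policy $\pi$, write $f_\pi=\pi/\pi_0$ and $K_\pi(s)=D_{\rm KL}(\pi(\cdot|s)\|\pi_0(\cdot|s))$. For $\kappa\ge1$, let $\Pi_\kappa=\{\pi:f_\pi\le e^\kappa\}$.

**Example 1.** The log-linear class $\Pi_\Theta$ consists of the policies $\pi_\theta\propto e^{\theta^\top\psi}$ with $\|\theta\|\le B$ and $\mathbf 1^\top\theta=0$. If $\pi_0\in\Pi_\Theta$, then $\Pi_\Theta\subseteq\Pi_\kappa$ for $\kappa\ge4BU$. For autoregressive products of $T$ such conditionals, $\kappa\ge4BUT$ suffices.

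### 2.1 Distributionally robust alignment formulation

Fix $\beta,\delta>0$. Expectations without a subscript are taken under $P$.

**Context shift.** For a utility $u:\mathcal S\times\mathcal A\to[0,R]$, let $X_\pi(s)=\mathbb E_{a\sim\pi(\cdot|s)}u(s,a)$ and
$$\mathcal V(\pi)=\inf_{D_{\rm KL}(Q_S\|P_S)\le\delta}\mathbb E_{Q_S}X_\pi-\beta\,\mathbb EK_\pi .$$
We consider two utilities:

- **(R)** the reward $u=r+BU$, with $R=2BU$;
- **(W)** the win rate $u(s,a)=\mathbb E_{a'\sim\pi_0}P_r(a\succ a'|s)$, with $R=1$.

For $I=[\underline\alpha,\bar\alpha]$ with $0<\underline\alpha\le\bar\alpha=R/\delta$, define
$$\mathcal V_I(\pi)=\max_{\lambda\in I}\big\{-\lambda\log\mathbb Ee^{-X_\pi/\lambda}-\lambda\delta\big\}-\beta\,\mathbb EK_\pi .$$
The proofs of Theorems 1 and 2 of Anonymous (2026) bound regret in $\mathcal V_I$, for (R) and (W) respectively. By duality, $\mathcal V_I\le\mathcal V$, with equality at any policy that has a dual optimum in $I$. A regret bound in $\mathcal V_I$ therefore also holds in $\mathcal V$ against every such comparator.

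**Joint context–preference shift.** Let $Y_\pi(s;r')$ be the probability that a response from $\pi$ beats one from $\pi_0$ under reward $r'$. Let $\mathcal U_\delta$ contain all laws $Q=Q_S\times\pi_0\times\pi_0\times P_{r'}$ with $D_{\rm KL}(Q\|P)\le\delta$, where $r'$ is any measurable reward. Define
$$\mathcal J(\pi)=\inf_{Q\in\mathcal U_\delta}\mathbb E_{Q_S}\big[Y_\pi(S;r')-\tfrac12\big]-\beta\,\mathbb EK_\pi .$$

**Remark 1.** Anonymous (2026) define a value $\mathcal Q$ in the same way, but with $r'$ linear in $\psi$ and without subtracting $1/2$. Hence $\mathcal J+\frac12\le\mathcal Q$. Equality holds if the features span all rewards and the shifted parameter is unrestricted.

Their Lemma 2 identifies $\mathcal Q$ with $\mathcal V_I$ for (W), which is incorrect in general. Take one context, two responses, uniform $\pi_0$, and $B=U=\beta=\delta=1$. Let $\psi=\pm e_1$ and $\phi^*=e_1$, for a unit vector $e_1\perp\mathbf 1$. The reward $r'=0$ is feasible, since it costs $\frac12\log\cosh1<1$. Thus $\mathcal Q(\pi)\le\mathcal Q(\pi_0)-K_\pi$. But the maximizer of JoRAL's empirical objective converges to the policy with logit $\frac12\tanh1$. Its regret in $\mathcal Q$ does not tend to zero.

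To state the dual of $\mathcal J$, let $L=\log\cosh$. Let $\langle\cdot\rangle$ denote the average over $a,a'\sim\pi_0(\cdot|s)$, and put
$$t_\pi(s,a,a')=\tfrac14\big(f_\pi(a|s)-f_\pi(a'|s)\big).$$
For a triple $\tau=(\pi,\lambda,\eta)$ with $\lambda>0$ and $\eta\in\mathbb R$, set $x=t_\pi/\lambda$ and
$$Z=\begin{cases}X_\pi&\text{for context shift},\\ \lambda\langle L(b)-L(b-x)\rangle&\text{for joint shift}.\end{cases}$$
Finally, define
$$w=e^{(\eta-Z)/\lambda},\qquad \ell(\tau;s)=\eta+\lambda(1-\delta-w)-\beta K_\pi,\qquad \mathcal L(\tau)=\mathbb E\,\ell(\tau;S).\tag{1}$$

**Lemma 1 (Strong duality).** *The value $\sup_{\lambda>0,\eta}\mathcal L(\pi,\lambda,\eta)$ equals $\mathcal V(\pi)$ for context shift and $\mathcal J(\pi)$ for joint shift. For context shift, restricting to $\lambda\in I$ gives $\mathcal V_I(\pi)$.*

The proof shows that the adversary's best reward at multiplier $\lambda$ is $r-f_\pi/(2\lambda)$.

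Let $\Pi$ be $\Pi_\kappa$ for context shift and the set of all policies for joint shift. The function $\ell$ is strictly concave in $\pi(\cdot|s)$. Let $\pi_{\lambda,\eta}\in\Pi$ be its maximizer at every $s$. This policy has full support, because the entropy has infinite slope at zero.

**Lemma 2 (Structure under joint shift).** *For joint shift and any $\lambda>0$, $\eta\in\mathbb R$, the policy $\pi=\pi_{\lambda,\eta}$ satisfies the following at every context.*

1. *$0\le Z/\lambda\le b_0$.*
2. *For each pair of responses, $x$ lies between $0$ and $b$. In particular, $f_\pi\le1+4\lambda b_0$.*
3. *$\beta|\log f_\pi|\le w$.*

By part 1, the worst-case context density, which is proportional to $e^{-Z/\lambda}$, lies in $[e^{-b_0},e^{b_0}]$ however small $\lambda$ is. Part 2 takes the place of a coverage assumption.

## 3 Robust alignment algorithms

Take $n\ge4$ even, and split the data into halves $\mathcal D_1$ and $\mathcal D_2$.

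### 3.1 Reward model estimation via MLE

Let $\hat\phi$ maximize the likelihood of $\mathcal D_1$ over $\|\phi\|\le B$. A hat on $b,u,w,\ell,\mathcal L$ or $\pi_{\lambda,\eta}$ means that $\hat\phi$ replaces $\phi^*$. Write $\|\cdot\|_P$ for the $L^2(P)$ norm. For $\Delta\in(0,1/2]$, put $\iota=\log(n/\Delta)$.

**Lemma 3.** *With probability at least $1-\Delta$,*
$$\|\hat b-b\|_P^2\le C\,\frac{d\log n+\iota}n,$$
*where $C$ depends only on $BU$.*

### 3.2 Distributionally robust alignment

**Algorithm 1 (context shift).**

1. Form the uniform $(n+1)\times(n+1)$ grid on $I\times[0,R]$.
2. For each grid point $(\lambda,\eta)$, let $\tau=(\hat\pi_{\lambda,\eta},\lambda,\eta)$.
3. Choose the triple $\hat\tau$ that maximizes the average of $\hat\ell(\tau;s)$ over $\mathcal D_2$. Return its policy $\hat\pi$.

**Algorithm 2 (joint shift).**

1. Form the grid $\lambda=i/(\delta n)$, $\eta=\lambda jb_0/n$, for $1\le i\le n$ and $0\le j\le n$.
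2. For each grid point, let $\tau=(\hat\pi_{\lambda,\eta},\lambda,\eta)$ and
$$g_\tau=\hat\ell(\tau;s)+\lambda\hat w\,\big(\tanh\hat b-\tanh(\hat b-x)\big)\cosh^2(\hat b)\,(\xi-\tanh\hat b).\tag{2}$$
3. Choose the triple $\hat\tau$ that maximizes the average of $g_\tau$ over $\mathcal D_2$. Return its policy $\hat\pi$.

The second term of (2) cancels the first-order effect of the reward error. Either output is specified by $d+2$ numbers, and is evaluated at a new prompt by solving one concave program.

### 3.3 Theoretical results

**Theorem 1 (Context shift).** *Under Assumption 1, take utility (R) or (W). Let $M=e^{R/\underline\alpha}$, $\epsilon=U\|\hat\phi-\phi^*\|$, and*
$$V=M\bar\alpha(1+\log M)+MR\kappa+\beta\kappa^2 .$$
*With probability at least $1-\Delta$, Algorithm 1 satisfies*
$$\sup_{\pi\in\Pi_\kappa}\mathcal V_I(\pi)-\mathcal V_I(\hat\pi)\le C\Big[\frac{V\iota}n+\min\Big\{\epsilon,\ M\Big(\frac1\beta+\frac1{\underline\alpha}\Big)\epsilon^2\Big\}\Big],$$
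*where $C$ is an absolute constant.*

Let $\Sigma$ be the second-moment matrix of $\psi(s,a)-\psi(s,a')$. If $\Sigma$ is invertible, then $\epsilon^2\le4U^2\|\Sigma^{-1}\|\,\|\hat b-b\|_P^2$, so Lemma 3 gives the rate $\tilde O(Md/n)$.

The bounds of Anonymous (2026) contain terms of order $M\sqrt{d/n}$ and $M\epsilon$. Theorem 1 replaces them by $M\iota/n$ and $\min\{\epsilon,M\epsilon^2\}$, for a larger comparator class. It holds for any estimate $\hat\phi$ of norm at most $B$ that is independent of $\mathcal D_2$.

**Theorem 2 (Joint shift).** *Under Assumption 1, let $F=1+1/\delta$. For all $\beta,\delta>0$, with probability at least $1-\Delta$, Algorithm 2 satisfies*
$$\sup_{\pi}\mathcal J(\pi)-\mathcal J(\hat\pi)\le C\Big[\frac{F(d\log n+\iota)}n+\min\Big\{\sqrt{\frac{F\iota}n},\ \frac{F\iota}{\beta n}\Big\}\Big].$$
*The supremum is over all policies, and $C$ depends only on $BU$.*

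The comparator may thus be a fully fine-tuned autoregressive model. By Lemma 2 the regret never exceeds $1+e^{b_0}$, so taking $\Delta=1/n$ gives the same bound in expectation.

## 4 Lower bounds

In the following statements the learner knows $\psi$ and $\pi_0$. Each bound holds for its expected regret on at least one of the stated instances.

**Theorem 3 (Context shift).** *Let $B=U=1$, and measure regret in $\mathcal V$ against $\Pi_\Theta$. Below, $c_0>0$ depends only on $\beta$ and $\delta$. In (a) and (b), $\beta$ and $\delta$ are arbitrary and fixed, and the learner may know $\phi^*$ and output any policy.*

*(a) For utility (R), all sufficiently small $\underline\alpha$, and all $n\ge M$, there are two instances with $\mathcal V_I=\mathcal V$ that force regret at least $c_0\underline\alpha^6M/n$.*

*(b) For utility (W) and all sufficiently large $n$, there are two instances that force regret at least $c_0/\log^2n$.*

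*(c) For utility (R), there are fixed $\beta,\delta,\underline\alpha$ and a fixed invertible $\Sigma$ with the following property. For every $n$, two instances with $\mathcal V_I=\mathcal V$ force regret at least $c_0/\sqrt n$ on every learner whose output lies in $\Pi_\Theta$.*

In (a), $\underline\alpha=2/\log M$, so the bound is $M/n$ up to logarithms.

**Theorem 4 (Joint shift).** *There are absolute constants $B,U,c_0>0$ such that the following holds. Suppose $d\ge2$, $\delta\le c_0$, $\beta\le c_0/\log(1/\delta)$ and $n\ge d^2/\delta$. For every learner, some instance satisfying Assumption 1 has*
$$\mathbb E\Big[\sup_\pi\mathcal J(\pi)-\mathcal J(\hat\pi)\Big]\ge c_0\Big[\frac d{\delta n}+\min\Big\{\frac1{\sqrt{\delta n}},\frac1{\beta\delta n}\Big\}\Big].$$

Theorems 2 and 4 determine the minimax regret in this range up to a factor $\log n$. Theorem 3(b) uses the same win rate and the same type of budget, but holds preferences fixed. It shows that no polynomial rate is then possible.

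## A Notations

Write $|g|_s=\langle g^2\rangle^{1/2}$, and let $\mathrm{kl}$ be the binary KL divergence. Define
$$D_L(y,y')=L(y)-L(y')-(y-y')\tanh y',\qquad D(p,q)=p\log(p/q)-p+q .$$
The quantity $D_L(y,y')$ is the KL divergence of the label law with parameter $y'$ from the law with parameter $y$. Since $L''=\operatorname{sech}^2$, it is at most $(y-y')^2/2$, and it is comparable to $(y-y')^2$ on bounded sets. We also use
$$D(p,q)\ge\frac{(p-q)^2}{2\max(p,q)},\qquad D(p,q)\ge\frac{p\log^2(p/q)}{2+|\log(p/q)|}.\tag{3}$$
The first bound is Taylor's theorem. The second is the inequality $e^{-y}-1+y\ge y^2/(2+|y|)$ at $y=\log(p/q)$.

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. In Appendix E.2 and the proof of Lemma 3, these constants may depend on $b_0$.

The lower bounds use one testing fact. If two laws have total variation at most $1/2$, every test between them has average error at least $1/4$. By Pinsker's inequality, a KL divergence of at most $1/2$ suffices.

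## B Conclusion

Context-shift alignment admits a $1/n$ rate, with an unavoidable exponential dependence on the inverse dual variable. Joint-shift alignment has no such dependence and needs no coverage.

Several limitations remain. The constant in Theorem 2 is exponential in $BU$. We do not claim that the dependence on $d$ or the polynomial factors in Theorem 1 are optimal. We give no regret bound for the feature-restricted value $\mathcal Q$ of Remark 1 when it differs from $\mathcal J+1/2$. Finally, the results are statistical: we do not analyze how to solve the per-prompt programs on exponentially large response sets.

## C Technical details of the dual objective

Expanding $D_L$ shows that, for joint shift and every antisymmetric $b'$,
$$Z=\langle t_\pi\tanh b'\rangle+\lambda\langle D_L(b,b')\rangle-\lambda\langle D_L(b-x,b')\rangle .\tag{4}$$

### C.1 Proof of Lemma 1

Consider joint shift first. If $b'$ is the half-difference of $r'$, antisymmetry gives
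$$Y_\pi(s;r')-\tfrac12=\tfrac12\langle f_\pi(a)\tanh b'\rangle=\langle t_\pi\tanh b'\rangle .$$
By (4), $Z$ is the minimum over $b'$ of this quantity plus $\lambda\langle D_L(b,b')\rangle$. The minimum is attained at $b'=b-x$, which is the half-difference of $r-f_\pi/(2\lambda)$. Comparing with $b'=b$ gives $|Z|\le1/2$ and $\langle D_L(b,b-x)\rangle\le1/\lambda$.

For either kind of shift, let $A(Q)$ be the expected payoff that the adversary minimizes. The chain rule for KL and the Gibbs variational formula give
$$\Psi(\lambda):=-\lambda\log\mathbb Ee^{-Z/\lambda}=\min_Q\{A(Q)+\lambda D_{\rm KL}(Q\|P)\},\tag{5}$$
where $Q$ ranges over shifts of the relevant kind, with no budget constraint. Direct maximization gives
$$\max_\eta\mathcal L(\pi,\lambda,\eta)=\Psi(\lambda)-\lambda\delta-\beta\,\mathbb EK_\pi,$$
attained at $\eta=\Psi(\lambda)$. This proves the claim about $\mathcal V_I$.

By (5), every feasible $Q$ has $A(Q)\ge\Psi(\lambda)-\lambda\delta$. For the reverse inequality, let $Q_\lambda$ attain (5), and let $H(\lambda)=D_{\rm KL}(Q_\lambda\|P)$. By dominated convergence, $H$ is continuous. Also $\lambda H(\lambda)$ is at most the range of the payoff, so $H(\lambda)\to0$ as $\lambda\to\infty$.

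If $H(\lambda)=\delta$ for some $\lambda$, then $Q_\lambda$ gives equality. Otherwise every $Q_\lambda$ is feasible and $A(Q_\lambda)\le[\Psi(\lambda)-\lambda\delta]+\lambda\delta$. Letting $\lambda\to0$ completes the proof. ∎

### C.2 Growth around the optimum

Let $I\subset(0,\infty)$ be any compact interval. In maximizing $\mathcal L$ over $\Pi\times I\times\mathbb R$, we may restrict $\eta$ to $[0,R]$ for context shift and to $[-\frac12,\frac12]$ for joint shift. The map $(\lambda,\eta)\mapsto\mathbb E\max_\pi\ell$ is continuous by dominated convergence. Hence there is a maximizer $\tau^*=(\pi^*,\lambda^*,\eta^*)$ with $\pi^*=\pi_{\lambda^*,\eta^*}$.

Stars denote quantities at $\tau^*$. Put $\mathcal E(\tau)=\mathcal L(\tau^*)-\mathcal L(\tau)$. For context shift, set $N_\pi=X_\pi$ and $k=W=0$. For joint shift, set
$$N_\pi=\langle t_\pi\tanh(b-x^*)\rangle,\qquad k=\langle D_L(b,b-x^*)\rangle,\qquad W=\langle D_L(b-x,b-x^*)\rangle .$$
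In both cases $N_\pi$ is linear in $\pi$, and $Z=N_\pi+\lambda k-\lambda W$. Let
$$\Gamma=w^*(N_{\pi^*}-N_\pi)-\beta(K_{\pi^*}-K_\pi).$$

**Lemma 4.** *We have $\mathbb Ew^*=1$. For every $\tau\in\Pi\times I\times\mathbb R$,*
$$\Gamma\ge\beta D_{\rm KL}(\pi(\cdot|s)\|\pi^*(\cdot|s)),\qquad \mathcal E(\tau)\ge\mathbb E\big[\Gamma+\lambda D(w^*,w)+\lambda w^*W\big].$$

*Proof.* Substituting $\lambda\log w=\eta-Z$ gives the identity
$$\ell+\lambda D(w^*,w)+\lambda w^*W=(\eta+\lambda)(1-w^*)+\lambda(w^*\log w^*+w^*k-\delta)+w^*N_\pi-\beta K_\pi .\tag{6}$$
The two terms added to $\ell$ vanish at $\tau^*$, together with their first derivatives. So at $\tau^*$, $\ell$ has the same first derivatives as the right side.

The derivatives of $\ell$ in $(\lambda,\eta)$ are locally bounded uniformly in $s$, because $Z$ is bounded and $0\le\partial_\lambda Z\le1/\lambda$. We may therefore differentiate under the expectation. The first-order conditions in $\eta$, $\lambda$ and $\pi(\cdot|s)$ are
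$$\mathbb Ew^*=1,\qquad(\lambda-\lambda^*)\,\mathbb E[w^*\log w^*+w^*k-\delta]\le0,$$
$$w^*(N_\pi-N_{\pi^*})\le\beta\sum_a(\pi-\pi^*)\log f_{\pi^*}.$$
Since $K_\pi-K_{\pi^*}=\sum_a(\pi-\pi^*)\log f_{\pi^*}+D_{\rm KL}(\pi\|\pi^*)$, the third condition gives the bound on $\Gamma$. For the bound on $\mathcal E$, take expectations in (6) at $\tau^*$ and at $\tau$, subtract, and use the first two conditions. ∎

Both upper bounds use the following standard lemma, proved in Appendix F.

**Lemma 5 (Selection).** *Let $T$ be finite, $\mathcal E:T\to[0,\infty)$, and $\jmath=\log(2|T|/\Delta)$. Suppose the functions $g_\circ$ and $(g_\tau)_{\tau\in T}$ satisfy*
$$|g_\circ-g_\tau|\le A,\qquad|\mathbb E(g_\circ-g_\tau)-\mathcal E(\tau)|\le\zeta,\qquad\operatorname{Var}(g_\circ-g_\tau)\le V_1\mathcal E(\tau)+V_0 .$$
*Draw $m$ i.i.d. observations. With probability at least $1-\Delta$, every $\hat\tau$ for which the sample mean of $g_{\hat\tau}$ is within $\zeta'$ of the largest satisfies*
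$$\mathcal E(\hat\tau)\lesssim\min_T\mathcal E+\zeta+\zeta'+(A+V_1)\jmath/m+\sqrt{V_0\jmath/m}.$$

## D Deferred proofs on context shift robust alignment

### D.1 Proof of Theorem 1

**Step 1: variance.** Take any utility with values in $[0,R]$, and any $\tau\in\Pi_\kappa\times I\times[0,R]$. We show that
$$\operatorname{Var}(\ell(\tau)-\ell(\tau^*))\lesssim V\mathcal E(\tau).\tag{7}$$
Both $w$ and $w^*$ lie in $[1/M,M]$. Up to an additive constant, $\ell(\tau^*)-\ell(\tau)$ equals
$$\lambda(w-w^*)+\beta(K_\pi-K_{\pi^*})+(\lambda-\lambda^*)w^* .$$
By (3) and Lemma 4, the first term has second moment at most $2M\bar\alpha\,\mathcal E$.

For the second term, the derivative of $y^2\log y^2$ is at most $4\kappa\max(1,y)$ in absolute value on $[0,e^{\kappa/2}]$. Apply this with $y=\sqrt f$ and use Cauchy–Schwarz. Since the squared Hellinger distance is at most the KL divergence,
$$|K_\pi-K_{\pi^*}|\le4\sqrt3\,\kappa\Big(\sum_a(\sqrt\pi-\sqrt{\pi^*})^2\Big)^{1/2}\le7\kappa\sqrt{\Gamma/\beta}.$$
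The second term therefore has second moment at most $49\beta\kappa^2\mathcal E$.

The same estimate and the definition of $\Gamma$ give $w^*|X_\pi-X_{\pi^*}|\le\Gamma+7\kappa\sqrt{\beta\Gamma}$. Pinsker's inequality gives $|X_\pi-X_{\pi^*}|\le R\min\{1,\sqrt{\Gamma/\beta}\}$. Multiplying these bounds,
$$w^*(X_\pi-X_{\pi^*})^2\le8\kappa R\,\Gamma .\tag{8}$$

For the third term, let $dQ^*=w^*dP_S$. Any two values $p,q$ of $w^*$ have ratio at most $M$, so $(p-q)^2\le Mpq\log^2(p/q)$. Averaging over two independent contexts gives $\operatorname{Var}(w^*)\le M\operatorname{Var}_{Q^*}(\log w^*)$. Moreover,
$$(\lambda-\lambda^*)\log w^*=\lambda\log(w^*/w)-(X_\pi-X_{\pi^*})+(\eta-\eta^*).$$
By (3), (8) and Lemma 4,
$$(\lambda-\lambda^*)^2\operatorname{Var}(w^*)\le2M\big[\bar\alpha(2+2\log M)+8\kappa R\big]\mathcal E .$$
This proves (7).

**Step 2: selection.** Condition on $\mathcal D_1$, and let $\hat{\mathcal E}$ be the optimality gap for the utility $\hat u$. On $\Pi_\kappa\times I\times[0,R]$ we have
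$$|\hat\ell|\lesssim V,\qquad|\partial_\lambda\hat\ell|\le\delta+2M(1+\log M),\qquad|\partial_\eta\hat\ell|\le M.$$
Since $\bar\alpha\delta=R$, rounding the optimal $(\lambda,\eta)$ to the grid costs $O(V/n)$. Re-optimizing the policy can only increase $\hat{\mathcal L}$. Lemma 5, with (7) applied to $\hat u$, now gives $\hat{\mathcal E}(\hat\tau)\lesssim V\iota/n$.

**Step 3: reward error.** For both utilities, $\|u-\hat u\|_\infty\le\epsilon$. The value $\mathcal V_I$ is 1-Lipschitz in $u$ for this norm, so the regret is at most $\hat{\mathcal E}(\hat\tau)+2\epsilon$. This proves the theorem if $\epsilon>\underline\alpha$, because the minimum in the statement then equals $\epsilon$.

Suppose $\epsilon\le\underline\alpha$, and put $\omega_\pi=\mathbb E_{a\sim\pi}(u-\hat u)$. Then
$$\ell-\hat\ell=\lambda w(e^{\omega_\pi/\lambda}-1)\in[\,w\omega_\pi,\ w\omega_\pi+w\epsilon^2/\underline\alpha\,].$$
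Let $\tau^*$ be optimal for the true utility. Let $\mathcal E=\mathcal E(\hat\tau)$, and let $w$ be the weight of $\hat\tau$ under the true utility. Using $\mathbb Ew^*=1$,
$$\mathcal E\le\hat{\mathcal E}(\hat\tau)+\frac{\epsilon^2}{\underline\alpha}+\epsilon\,\mathbb E\big[w^*\|\pi^*-\hat\pi\|_1+|w^*-w|\big].$$
By Cauchy–Schwarz, the bound $\mathbb E(w^*)^2\le M$, Pinsker's inequality, (3) and Lemma 4, the last expectation is at most
$$\sqrt{2M\mathcal E/\beta}+\sqrt{2M\mathcal E/\underline\alpha}.$$
Solving for $\mathcal E$ gives $\mathcal E\lesssim\hat{\mathcal E}(\hat\tau)+M(\beta^{-1}+\underline\alpha^{-1})\epsilon^2$. By Lemma 1, the regret is at most $\mathcal E$. ∎

### D.2 Proof of Theorem 3

Use two contexts with $P_S(s_0)=p\le1/2$, and a uniform $\pi_0$. At $s_0$ all responses have the same features. Let $q=q(p)$ be the largest number with $\mathrm{kl}(q\|p)\le\delta$. Then
$$\mathcal V(\pi)\le qX(s_0)+(1-q)X_\pi(s_1)-\beta(1-p)K_\pi(s_1),\tag{9}$$
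with equality if $X_\pi(s_1)\ge X(s_0)$ and $\pi(\cdot|s_0)=\pi_0$.

For $0<p<e^{-\delta}$ we have $\delta=\mathrm{kl}(q\|p)\le q\log(1/p)$. Also $q\to0$ as $p\to0$. Put $\Lambda=\log\frac{q(1-p)}{p(1-q)}$. If $X_\pi(s_1)>X(s_0)$, solving $H(\lambda)=\delta$ shows that the dual optimum is
$$\lambda=(X_\pi(s_1)-X(s_0))/\Lambda\le R/\delta.\tag{10}$$

In (a) and (b) there are two responses $\pm$, whose utilities at $s_1$ differ by $\gamma\in(0,\beta]$. The right side of (9) is maximized by the policy $\pi_p$ that is uniform at $s_0$ and has logit
$$\vartheta=\gamma\, m(p)/\beta,\qquad m(p)=\frac{1-q}{1-p}\le1,$$
at $s_1$. In both constructions, $\pi_p$ belongs to $\Pi_\Theta$ and attains equality in (9). So the regret of any $\pi$ is at least $\beta(1-p)D_{\rm KL}(\pi(\cdot|s_1)\|\pi_p(\cdot|s_1))$. If the data laws for $p_0$ and $p_1$ have total variation at most $1/2$, Pinsker's inequality and the testing fact give
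$$\text{expected regret}\gtrsim\gamma^2\big(m(p_0)-m(p_1)\big)^2/\beta .\tag{11}$$
For (a) and (b), let $e_1,e_2\in\mathbb R^3$ be orthonormal and orthogonal to $\mathbf 1$.

**(a)** Put $\gamma=\underline\alpha$, $\phi^*=e_1$, $\psi(s_0,\cdot)=-e_1$, and
$$\psi(s_1,\pm)=(1-\gamma\pm\gamma/2)e_1\pm\sqrt{\gamma/2}\,e_2 .$$
The parameter $\theta=\vartheta e_2/\sqrt{2\gamma}$ realizes $\pi_p$. For small $\gamma$, both $\theta$ and the features have norm at most 1.

Take $p_0=e^2/M$ and $p_1=p_0+\frac12\sqrt{p_0/n}\le2p_0$. Then $n\,\mathrm{kl}(p_1\|p_0)\le1/2$. For $p\in[p_0,p_1]$ and small $\gamma$ we have $q\le1/2$, so $\Lambda\le\log(1/p)\le2/\gamma-2$. Since $X_\pi(s_1)-X(s_0)\ge2-3\gamma/2$, (10) lies in $I$ for every policy.

Also $q\ge\delta\gamma/2$. Implicit differentiation gives
$$q'=\frac{q-p}{p(1-p)\Lambda}\gtrsim\frac{\delta\gamma^2}{p_0},\qquad-m'\ge q'-2\gtrsim\frac{\delta\gamma^2}{p_0}.$$
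Thus (11) is at least of order $\delta^2\gamma^6M/(\beta n)$.

**(b)** Take $\phi^*=\min(1,\beta)e_1$, $\psi(s_0,\cdot)=0$ and $\psi(s_1,\pm)=\pm e_1$. Then $\gamma=\frac12\tanh\min(1,\beta)$, and $\theta=\vartheta e_1/2$ realizes $\pi_p$. For $p_0=0$ and $p_1=1/(2n)$, the data laws have total variation at most $1/2$. Moreover,
$$m(p_0)-m(p_1)\ge\frac\delta{\log(2n)}-\frac1{2n}.$$
Now apply (11).

**(c)** In $\mathbb R^2$, let $e_1=\mathbf 1/\sqrt2$ and let $e_2\perp e_1$ be a unit vector. The log-linear parameters are then $ye_2$ with $|y|\le1$. Take $p=1/2$, $\delta=1/10$, and three responses with
$$\psi(s_0,\cdot)=-e_1,\qquad\psi(s_1,0)=0,\qquad\psi(s_1,\pm)=(e_1\pm e_2)/2 .$$
Let $\phi^*=e_1/2+v\varepsilon e_2$, where $v=\pm1$ and $\varepsilon=1/(4\sqrt n)$. The matrix $\Sigma$ is fixed and invertible. By (10), every dual optimum is at least the constant $\underline\alpha=1/(2\Lambda)$.

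By (9), $\mathcal V(\pi_{ye_2})=A(y)+v\varepsilon O(y)$, where
$$A(y)=\text{const}+\frac{(1-q)\cosh(y/2)}{2(1+2\cosh(y/2))}-\frac\beta2K_{\pi_{ye_2}}(s_1),\qquad O(y)=\frac{(1-q)\sinh(y/2)}{1+2\cosh(y/2)}.$$
Fix $\beta$ small enough that $A(1)>A(0)$. The even function $A$ then has a maximizer $y^*>0$ that does not depend on $n$. Any output with $vy\le0$ has regret at least $\varepsilon O(y^*)$. The two data laws have KL divergence at most $n\varepsilon^2/2$, so the testing fact completes the proof. ∎

## E Deferred proofs on joint shift robust alignment

### E.1 Proof of Lemma 2

The reference policy has $Z=K=0$, and $\ell$ is strictly increasing in $Z$. Optimality therefore forces $Z\ge0$. Also $Z/\lambda\le\langle L(b)\rangle\le b_0$. This proves part 1.

Write $f=f_\pi$ and $y=r/2-f/(4\lambda)$, so that $(b-x)(a,a')=y(a)-y(a')$. The derivative of $Z$ with respect to $\pi(a|s)$ is
$$h(a)=\tfrac12\,\mathbb E_{a''\sim\pi_0}\tanh\big(y(a)-y(a'')\big).$$
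Stationarity on the simplex gives
$$\beta\log\frac{f(a)}{f(a')}=w\big(h(a)-h(a')\big).\tag{12}$$
The left side has the sign of $x(a,a')$. Since $\tanh$ is strictly increasing, the right side has the sign of $(b-x)(a,a')$. So $x$ lies between $0$ and $b$. As $\min f\le1$, part 2 follows.

Finally, $|h(a)-h(a')|\le1$ and $\min f\le1\le\max f$. Hence (12) gives part 3. ∎

### E.2 Proof of Theorem 2

Take $I=[1/(\delta n),1/\delta]$. By (5), $\Psi$ is nondecreasing and $|\Psi|\le1/2$. Every $\lambda\notin I$ therefore has $\Psi(\lambda)-\lambda\delta\le\Psi(1/(\delta n))$. So restricting $\lambda$ to $I$ loses at most $1/n$, and
$$\sup_\pi\mathcal J(\pi)-\mathcal J(\hat\pi)\le\mathcal E(\hat\tau)+1/n .\tag{13}$$

Condition on $\mathcal D_1$. Put $\omega=b-\hat b$ and $c=\eta/\lambda$. Call a triple *regular* if
$$\lambda\in I,\qquad c\in[0,b_0],\qquad|x|\le b_0,\qquad\beta|\log f_\pi|\le e^{b_0}.$$
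By Lemma 2, applied to $b$ and to $\hat b$, both $\pi_{\lambda,\eta}$ and $\hat\pi_{\lambda,\eta}$ give regular triples at every grid point. The triple $\tau^*$ is also regular, because $\mathbb Ew^*=1$ and Lemma 2(1) force $c^*\in[0,b_0]$. Every regular triple satisfies
$$f_\pi\lesssim F,\qquad\beta K_\pi\lesssim1,\qquad w,\hat w\in[e^{-b_0},e^{2b_0}].$$
We define $g_\tau$ by (2) for every regular triple. Then $|g_\tau|\lesssim F$.

Let
$$z(y,x)=\langle L(y)-L(y-x)\rangle,\qquad G(y,x)=e^{-z(y,x)}\big(\tanh y-\tanh(y-x)\big).$$
On $\{|x|\le b_0\}$, both are bounded, vanish at $x=0$, and are Lipschitz in $(y,x)$ for the norm $|\cdot|_s$. This holds because $L$ and $\tanh$ are 1-Lipschitz and $\tanh$ is bounded. Differentiating $\ell$ along the segment from $\hat b$ to $b$ gives
$$\ell-\hat\ell=\lambda e^c\int_0^1\langle G(\hat b+v\omega,x)\,\omega\rangle\,dv .\tag{14}$$

**Step 1: bias.** We have $\cosh^2(\hat b)(\tanh b-\tanh\hat b)=\omega+O(\omega^2)$. Given $s$, the correction term in (2) thus has mean $\lambda e^c\langle G(\hat b,x)\omega\rangle+O(\lambda|\omega|_s^2)$. Comparing with (14), every regular triple satisfies
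$$|\mathbb Eg_\tau-\mathcal L(\tau)|\lesssim F\|\omega\|_P^2 .\tag{15}$$

**Step 2: a good candidate.** Fix a grid point. Let $x_1$ and $x_2$ correspond to $\pi_1=\pi_{\lambda,\eta}$ and $\pi_2=\hat\pi_{\lambda,\eta}$. Along the segment between these policies we have $|x|\le b_0$. The second derivative of $e^{-z(\hat b,x)}$ along the segment is therefore at least
$$e^{-b_0}\operatorname{sech}^2(2b_0)\,|x_1-x_2|_s^2 .$$
Since $\pi_2$ maximizes $\hat\ell$ and $K$ is convex,
$$\hat\ell(\pi_2)-\hat\ell(\pi_1)\ge c_1\lambda|x_1-x_2|_s^2$$
for some $c_1>0$ depending only on $b_0$. By (14) and the Lipschitz property of $G$,
$$\ell(\pi_1)-\ell(\pi_2)\le C\lambda|x_1-x_2|_s|\omega|_s-c_1\lambda|x_1-x_2|_s^2\lesssim\lambda|\omega|_s^2 .\tag{16}$$
This bound does not involve $\beta$.

Now round $\lambda^*$ upward to the grid, and round $c^*$ to the nearest grid value. For $\lambda\ge\lambda^*$ we still have $|t_{\pi^*}/\lambda|\le b_0$. In that range the function
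$$\ell(\pi^*,\lambda,\lambda c)=\lambda\big(c+1-\delta-e^{c-z(b,t_{\pi^*}/\lambda)}\big)-\beta K_{\pi^*}$$
has $\lambda$-derivative $O(1+\delta)$ and $c$-derivative $O(\lambda)$. Rounding therefore costs $O(F/n)$. Replace $\pi^*$ by $\pi_1$, which can only increase $\ell$, and then by $\pi_2$. By (16), some candidate satisfies
$$\mathcal E(\tau)\lesssim F/n+F\|\omega\|_P^2 .\tag{17}$$

**Step 3: variance.** Up to an additive constant, $g_\tau=\lambda e^c\,\Xi(x)-\beta K_\pi$, where
$$\Xi(x)=1-e^{-z(\hat b,x)}+G(\hat b,x)\cosh^2(\hat b)(\xi-\tanh\hat b).$$
The map $\Xi$ is bounded and Lipschitz for $\|\cdot\|_P$, and $\Xi(0)=0$. Write $t=t_\pi$. Then
$$\|\lambda e^c\Xi(x)-\lambda^*e^{c^*}\Xi(x^*)\|_P\lesssim\lambda\|x-x^*\|_P+\lambda|c-c^*|+|\lambda-\lambda^*|\,\|x^*\|_P .$$
We control the last two terms through the identities
$$c-c^*=\log(w/w^*)+z(b,x)-z(b,x^*),\qquad(\lambda-\lambda^*)x^*=(t-t^*)-\lambda(x-x^*).$$
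For the penalty, the derivative of $y\log y-y$ is $\log y$. Regularity thus gives
$$\beta|K_\pi-K_{\pi^*}|\le e^{b_0}\,\mathbb E_{\pi_0}|f_\pi-f_{\pi^*}|\lesssim|t-t^*|_s,$$
where we used $\mathbb E_{\pi_0}(f_\pi-f_{\pi^*})^2=8|t-t^*|_s^2$. Together, these estimates yield
$$\operatorname{Var}(g_\tau-g_{\tau^*})\lesssim\lambda^2\|x-x^*\|_P^2+\lambda^2\|\log(w/w^*)\|_P^2+\|t-t^*\|_P^2 .\tag{18}$$

For regular triples, $w^*W\gtrsim|x-x^*|_s^2$ and $D(w^*,w)\gtrsim\log^2(w/w^*)$. By Lemma 4, the first two terms of (18) are $O(\lambda\mathcal E)$. By (3),
$$D_{\rm KL}(\pi\|\pi^*)=\mathbb E_{\pi_0}D(f_\pi,f_{\pi^*})\gtrsim|t-t^*|_s^2/F,$$
so the third term is $O(F\mathcal E/\beta)$. Therefore
$$\operatorname{Var}(g_\tau-g_{\tau^*})\lesssim F(1+1/\beta)\,\mathcal E(\tau).\tag{19}$$

We also have $\|\lambda e^c\Xi(x)\|_P\lesssim\|t\|_P$ and $8|t|_s^2\le\mathbb E_{\pi_0}f_\pi^2\le\max_a f_\pi\lesssim F$. Since $\beta K_\pi\lesssim1$, this gives a second bound,
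$$\operatorname{Var}(g_\tau-g_{\tau^*})\lesssim F .\tag{20}$$

**Step 4: selection.** Apply Lemma 5 to the $n(n+1)$ candidates, with $g_\circ=g_{\tau^*}$. Use (15), (17), and whichever of (19) and (20) gives the smaller bound. With probability at least $1-\Delta/2$,
$$\mathcal E(\hat\tau)\lesssim F\|\omega\|_P^2+\frac{F\iota}n+\min\Big\{\frac{F\iota}{\beta n},\sqrt{\frac{F\iota}n}\Big\}.$$
Lemma 3 at level $\Delta/2$ and (13) complete the proof. ∎

### E.3 Proof of Theorem 4

It suffices to prove each of the two terms on its own family of instances.

**The dimension-free term.** Use one context and responses $\{0,1\}$. Let $\pi_0(1)=\mu\le1/4$, where $2\mu(1-\mu)=\delta$. Write $b=b(1,0)$. A shifted parameter $b'$ is feasible exactly when $D_L(b,b')\le1$.

For $y\in[-1,1]$, let $b(y)>y$ solve $D_L(b(y),y)=1$. This solution exists because $D_L(\cdot,y)$ increases from $0$ to $\infty$ on $[y,\infty)$. By the implicit function theorem, $b(\cdot)$ is bounded and Lipschitz on $[-1,1]$, with absolute constants. We realize it by $\psi(0)=0$, $\psi(1)=e_1$ and $\phi^*=2b(y)e_1$.

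When $b=b(y)$, the smallest feasible $b'$ is $y$. So, writing $p=\pi(1)$,
$$\mathcal J(\pi)\le\tfrac12(p-\mu)\tanh y-\beta\,\mathrm{kl}(p\|\mu),\tag{21}$$
with equality for $p\ge\mu$.

Let $\varepsilon=c_1/\sqrt{\delta n}$ for a small absolute constant $c_1$. Define $y_\pm$ by
$$\tfrac12\tanh y_\pm=\beta\log\frac{1-\mu}\mu\pm\varepsilon .$$
The conditions on $\beta$ and $n$ ensure that $y_\pm\in[-1,1]$. The right side of (21) becomes $\text{const}\pm\varepsilon p-\beta\,\mathrm{kl}(p\|\frac12)$.

Let $v=\min\{1/4,\varepsilon/(8\beta)\}$. We have $\mathrm{kl}(\frac12\pm v\|\frac12)\le4v^2$, and $\frac12\pm v\ge\mu$. Under $y_\pm$, the policy $p=\frac12\pm v$ therefore beats every policy on the other side of $1/2$, including $1/2$ itself, by at least $\varepsilon v/2$.

The two data laws have KL divergence at most $n\delta\,(b(y_+)-b(y_-))^2/2\lesssim c_1^2$. The testing fact gives expected regret at least of order $\min\{\varepsilon,\varepsilon^2/\beta\}$.

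**The dimension term.** Use $d-1$ equally likely contexts and responses $\{0,+,-\}$. Let $\pi_0=(1-2\mu,\mu,\mu)$ with $\mu=5\delta\le1/8$. For orthonormal $e_0,\dots,e_{d-1}$ and $v\in\{\pm1\}^{d-1}$, set
$$\psi(s,0)=0,\qquad\psi(s,\pm)=e_0\pm e_s,\qquad\phi^*=2e_0+\varepsilon\sum_sv_se_s,\qquad\varepsilon^2=\frac{d-1}{400^2\,\delta n}.$$
Then $\varepsilon\le1/400$ and $\|\phi^*\|\le3$. At context $s$, we have $b(\pm,0)=1\pm\varepsilon v_s/2$ and $b(v_s,-v_s)=\varepsilon$.

*Locating the dual variable.* Consider the policy $(0,\frac12,\frac12)$ with $\lambda=1/(8\mu)$. It has $x(\pm,0)=1$ and $x(+,-)=0$. By convexity of $L$, at every context
$$Z\ge\tfrac12(1-2\mu)\big(L(1)-L(\varepsilon/2)\big)\ge0.15 .$$
Also $\lambda\delta=0.025$, and $\beta K=\beta\log(1/(2\mu))\le0.025$ for small $c_0$. Thus $\sup\mathcal L\ge0.1$.

Every policy has $Z\le\min\{1/2,\lambda\langle L(b)\rangle\}\le\min\{1/2,4\mu\lambda\}$. So $\mathcal L\le0.05$ whenever $\lambda\notin I:=[1/(80\mu),5/\mu]$. Define $\tau^*$ and $\mathcal E$ using this interval. Then
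$$\sup\mathcal J-\mathcal J(\pi)\ge\min\Big\{0.05,\ \inf_{\lambda\in I,\,\eta}\mathcal E(\pi,\lambda,\eta)\Big\}.\tag{22}$$

*The optimum separates $+$ from $-$.* By uniqueness of the pointwise maximizer, $\pi^*$ is the same at all contexts up to relabeling. Hence $w^*\equiv1$ and $Z^*\ge0.1$.

Let $f_1=f_{\pi^*}(v_s|s)$, $f_2=f_{\pi^*}(-v_s|s)$ and $x_\circ=x^*(v_s,-v_s)$. By Lemma 2, $f_1$ is the largest density ratio and $0\le x_\circ\le\varepsilon$. We have
$$0.1\le Z^*\le\langle|t^*|\rangle\le\mu f_1,\qquad f_1-f_2=4\lambda^*x_\circ\le20x_\circ/\mu\le0.05/\mu .$$
Thus $f_2\ge0.05/\mu$ and $\log(f_1/f_2)\le400x_\circ$. Since $|b-x^*|\le2$, equation (12) gives
$$400\beta x_\circ\ge\tfrac12\operatorname{sech}^2(2)\,(\varepsilon-x_\circ).$$
As $\beta\le1$, it follows that $x_\circ\gtrsim\varepsilon$.

*The cost of a wrong order.* Call $\pi$ *wrong* at $s$ if $\pi(v_s|s)\le\pi(-v_s|s)$. In that case $x(v_s,0)-x(-v_s,0)\le0$ for every $\lambda$, while the same difference for $x^*$ equals $x_\circ$. So $|x-x^*|\ge x_\circ/2$ on one of these two pairs.

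Each pair has probability $\mu(1-2\mu)$. Because $|b-x^*|\le2$ and $D_L(\cdot,y')$ increases away from $y'$, we get $W\gtrsim\mu\varepsilon^2$. On $I$ we have $\lambda\mu\ge1/80$. By Lemma 4 and (22), the regret is at least a constant times $\varepsilon^2$ times the fraction of wrong contexts.

Flipping one sign $v_s$ changes $b$ by at most $2\varepsilon$, on an event of probability at most $4\mu/(d-1)$. The two data laws thus have KL divergence at most $8n\mu\varepsilon^2/(d-1)\le1/2$. For uniformly random $v$, the testing fact shows that each context is wrong with probability at least $1/4$. The expected regret is therefore at least of order $\varepsilon^2\gtrsim d/(\delta n)$. ∎

## F Proof of helper lemmas

**Proof of Lemma 5.** Let $\mathbb P_m$ denote the sample mean. By Bernstein's inequality and a union bound, with probability at least $1-\Delta$ every $\tau\in T$ satisfies
$$|\mathbb P_m(g_\circ-g_\tau)-\mathcal E(\tau)|\le\zeta+\sqrt{\frac{2(V_1\mathcal E(\tau)+V_0)\jmath}m}+\frac{2A\jmath}m\le\frac{\mathcal E(\tau)}2+\varrho,$$
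where $\varrho=\zeta+(V_1+2A)\jmath/m+\sqrt{2V_0\jmath/m}$. Comparing $\hat\tau$ with a minimizer of $\mathcal E$ gives
$$\mathcal E(\hat\tau)\le3\min_T\mathcal E+4\varrho+2\zeta'. \qquad ∎$$

**Proof of Lemma 3.** Let $b_\phi$ be the half-difference for parameter $\phi$. Up to a constant, the log-likelihood is $g_\phi=\xi b_\phi-L(b_\phi)$. We have
$$\mathcal E(\phi):=\mathbb E(g_{\phi^*}-g_\phi)=\mathbb ED_L(b_\phi,b)\gtrsim\|b_\phi-b\|_P^2,\qquad|g_\phi-g_{\phi'}|\le2|b_\phi-b_{\phi'}| .$$
Hence $\operatorname{Var}(g_{\phi^*}-g_\phi)\lesssim\mathcal E(\phi)$.

Take a $(B/n)$-net of the parameter ball that contains $\phi^*$ and has at most $(3n)^d+1$ points. The net point $\phi'$ closest to $\hat\phi$ has $|b_{\phi'}-\hat b|\le b_0/n$. Its mean log-likelihood is therefore within $2b_0/n$ of the maximum. Lemma 5 gives $\|b_{\phi'}-b\|_P^2\lesssim(d\log n+\iota)/n$, and the triangle inequality completes the proof. ∎
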